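# Robust trace-free estimates of the eigenvalues of Gram and integral operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the eigenvalues of a Gram operator, and more generally of the integral operator of a symmetric square-integrable kernel, from an i.i.d. sample with bounded kurtosis. Known robust estimators approximate the whole operator, and their error grows with its trace. We show that eigenvalues can be estimated without this cost. Our bound has sub-Gaussian deviations and requires no spectral gap, positivity or finite trace. For the largest eigenvalue of a Gram operator we prove a matching lower bound around every spectrum. In particular, a simple eigenvalue that is a constant factor beyond the detection threshold can be estimated at the rate available when its eigenvector is known.

## 1. Introduction

Kernel principal component analysis and spectral clustering depend on the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of an operator
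$$Lf(x)=\int k(x,x')f(x')\,d\mu(x'),$$
where the law $\mu$ is known only through a sample $X_1,\dots,X_n$. Koltchinskii and Giné (2000) proved that the spectrum can be estimated consistently whenever $k$ is symmetric and square integrable. When $k(x,x')=\langle x,x'\rangle$ on a Hilbert space, $L$ has the same non-zero eigenvalues as the Gram operator $G=\mathbb E[X\otimes X]$. Positive semi-definite kernels reduce to this case through their feature map.

Giulini (2015), building on Catoni (2012), estimated $G$ under the assumption $\mathbb E\langle\theta,X\rangle^4\le\kappa(\mathbb E\langle\theta,X\rangle^2)^2$. For eigenvalues that are not too small, and up to a $\log\log n$ term, her bounds give with probability $1-\epsilon$
$$|\widehat\lambda_j-\lambda_j|\lesssim\sqrt{\frac\kappa n\Big(\lambda_j\operatorname{Tr}G+\lambda_j^2\log(1/\epsilon)\Big)}.\tag{1.1}$$
Robust estimation of the operator is now well understood, in operator norm (Abdalla and Zhivotovskiy, 2022; Oliveira and Rico, 2024) and in relative or directional terms (Ostrovskii and Rudi, 2019; Abdalla and Mendelson, 2024). For $\lambda_1$, these results all leave an error of order at least $\sqrt{\lambda_1\operatorname{Tr}G/n}$, which is unavoidable for the operator itself.

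Better rates for eigenvalues are known under other hypotheses. Jirak and Wahl (2018) show that an empirical eigenvalue has relative error $\sqrt{\log n/n}$ when its relative rank, essentially $\sum_{i\ne j}\lambda_i/|\lambda_i-\lambda_j|$, is below $\sqrt{n/\log n}$. They assume more than four moments on the Karhunen–Loève coefficients and obtain polynomially small failure probabilities. For independent coordinates, random matrix theory corrects the bias asymptotically (Mestre, 2008). For Gaussian and sub-Gaussian data, bias reduction gives the rate $n^{-1/2}$ for smooth functionals when the effective rank is at most $n^\alpha$, $\alpha<1$ (Koltchinskii, 2022; Koltchinskii and Li, 2023). Kong and Valiant (2016) estimate the spectral distribution in Wasserstein distance. Swartworth and Woodruff (2024) obtain errors proportional to the Hilbert–Schmidt norm when the rows of a matrix can be sampled according to their norms.

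We prove that, under the kurtosis assumption alone, $\lambda_j$ can be estimated with an error of the order of the smallest $y$ such that
$$\sum_i\frac{\lambda_i^2}{(\lambda_i-\lambda_j)^2+y^2}+\frac{\lambda_j^2\log(1/\epsilon)}{y^2}\le\frac{cn}\kappa ,\tag{1.2}$$
up to a remainder that is exponentially small in $n/\kappa$. For the largest eigenvalue of a Gram operator this is the local minimax rate around every spectrum, up to constant factors in the error and the sample size. To our knowledge this is new even for Gaussian data.

The result is statistical. The estimator uses $\kappa$ and $\epsilon$, and we give no efficient algorithm for it. We do not estimate eigenfunctions, and we do not claim that (1.2) is sharp for every $j>1$.

Several tools are borrowed. We remove bias by summing over paths with distinct indices, as in Kong and Valiant (2016) and Ding, Hopkins and Steurer (2020). We reach all directions at once through a Gaussian perturbation, in the spirit of Giulini's PAC-Bayesian argument. Our moment bounds use the barrier method of Batson, Spielman and Srivastava (2012), applied to random vectors by Srivastava and Vershynin (2013).

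Section 2 presents the estimator and Section 3 the lower bound. Section 4 compares them with the empirical estimator. Section 5 contains the main proofs.

## 2. The robust estimator

Let $\mathcal X$ be a standard Borel space and $k:\mathcal X^2\to\mathbb R$ a known symmetric measurable function. For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of laws $\mu$ such that $0<\|L\|_{\rm HS}^2=\iint k^2\,d\mu\,d\mu<\infty$ and
$$\int f^4\,d\mu\le\kappa\Big(\int f^2\,d\mu\Big)^2,\qquad f\in\mathcal R,\tag{2.1}$$
where $\mathcal R$ is the closure of the range of $L$ in $L^2(\mu)$. For a Gram operator this is Giulini's assumption.

We denote the positive eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$, and put $\lambda_j=0$ if there are fewer than $j$ of them. Negative eigenvalues receive negative indices, and can be estimated by changing the sign of $k$. Sums over $i$ run over all non-zero eigenvalues, with multiplicity.

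Fix $j\ge1$ and $t=\log(1/\epsilon)\ge1$. For $s\ge t$ define
$$\rho_j(s)=\inf\Big\{y>0:\ \sum_i\frac{\lambda_i^2}{(\lambda_i-\lambda_j)^2+y^2}+\frac{t\lambda_j^2}{y^2}\le s\Big\},\qquad r(\mu)=\rho_j(s)+e^{-s}\|L\|_{\rm HS}.$$
If $L$ is positive and $j=1$, then $r(\mu)\le2\rho_1(s)$. Indeed, $\|L\|_{\rm HS}^2\le s(\lambda_1^2+\rho_1^2)\le s(s+1)\rho_1^2$.

Our data are the sample together with $n$ independent random signs. As in Giulini (2015), a set has probability at least $1-\epsilon$ if it contains a measurable set that does. We first attach to each law a set of typical data, in such a way that laws sharing typical data have close eigenvalues.

**Proposition 2.1.** *There is a numerical constant $c>0$ with the following property. Let $s=cn/\kappa\ge t$. There are events $\Omega_\mu$, $\mu\in\mathcal P_\kappa$, such that $\mathbb P_\mu(\Omega_\mu)\ge1-\epsilon$ and*
$$\Omega_\mu\cap\Omega_{\mu'}\ne\emptyset\quad\Longrightarrow\quad|\lambda_j(\mu)-\lambda_j(\mu')|\le8\max\{r(\mu),r(\mu')\}.$$

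The events are constructed in Sections 5.1 and 5.2. We define
$$\widehat\lambda_j=\sup\big\{\lambda_j(\mu')-8r(\mu'):\ \mu'\in\mathcal P_\kappa,\ \text{the data belong to }\Omega_{\mu'}\big\},$$
and $\widehat\lambda_j=0$ if this set is empty. The following is our main result.

**Proposition 2.2.** *Let $s=cn/\kappa\ge t$. For every $\mu\in\mathcal P_\kappa$, with probability at least $1-\epsilon$,*
$$|\widehat\lambda_j-\lambda_j|\le8\rho_j(s)+8e^{-s}\|L\|_{\rm HS}.$$

*Proof.* On $\Omega_\mu$ the law $\mu$ takes part in the supremum, so $\widehat\lambda_j\ge\lambda_j-8r(\mu)$. By Proposition 2.1, every term of the supremum is at most $\lambda_j+8r(\mu)$. ∎

For a sufficiently isolated eigenvalue, the rest of the spectrum disappears from the main term.

**Corollary 2.1.** *Assume in addition that $\lambda_j>0$ has multiplicity $m_j$ and that*
$$\sum_{i:\lambda_i\ne\lambda_j}\frac{\lambda_i^2}{(\lambda_i-\lambda_j)^2}\le\frac{cn}{2\kappa}.\tag{2.2}$$
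*Then, with probability at least $1-\epsilon$,*
$$|\widehat\lambda_j-\lambda_j|\le8\lambda_j\sqrt{\frac{2\kappa\,(m_j+\log(1/\epsilon))}{cn}}+8e^{-cn/\kappa}\|L\|_{\rm HS}.$$

This follows directly from the definition of $\rho_j$. When $m_j=1$, the main term is the rate for estimating the second moment of one real variable of kurtosis $\kappa$. The estimator does not need to know whether (2.2) holds.

Without any gap, the trace in (1.1) can be replaced by a sum of squares.

**Corollary 2.2.** *(i) Whenever the right-hand side is positive and at most $\lambda_j$,*
$$\rho_j(s)\le s^{-1/2}\Big(2\sum_i\min\{\lambda_i^2,\lambda_j^2\}+t\lambda_j^2\Big)^{1/2}.$$
*(ii) For every $n$ there are estimators $\widetilde\lambda_j$ such that, for every $\mu\in\mathcal P_\kappa$, with probability at least $1-\epsilon$, simultaneously for all $j\ge1$,*
$$|\widetilde\lambda_j-\lambda_j|\le C\sqrt{\frac\kappa n\Big(\operatorname{Tr}(L^2)+\lambda_j^2\log(1/\epsilon)\Big)},$$
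*where $C$ is a numerical constant.*

*Proof.* The $i$-th term in the definition of $\rho_j$ is at most $\lambda_i^2/y^2$. By the Cauchy–Schwarz inequality it is also at most $(\lambda_j^2+y^2)/y^2$. This gives (i), and also $\rho_j(s)^2\le(\|L\|_{\rm HS}^2+t\lambda_j^2)/s$.

For (ii), put $t_j=t+2\log(j+1)$. Then $\sum_je^{-t_j}\le\epsilon$ and $t_j\lambda_j^2\le t\lambda_j^2+2\|L\|_{\rm HS}^2$. If $t_j\le s$, apply Proposition 2.2 with $t_j$ in place of $t$. Otherwise $\lambda_j^2\le t_j\lambda_j^2/s$, and we take $\widetilde\lambda_j=0$. ∎

As an example, let $\lambda_i=i^{-\alpha}$ with $\alpha>1/2$. The sum defining $\rho_j$ is $O_\alpha(j+j\lambda_j/y+\lambda_j^2/y^2)$. For $j$ up to a small multiple of $s$, the relative error is therefore $O_\alpha(\sqrt{t/s}+j/s)$. The bound (1.1) gives $\sqrt{(t+j^\alpha)/s}$ when $\alpha>1$, and nothing when $\alpha\le1$.

## 3. The lower bound

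In this section $k$ is the inner product of a separable Hilbert space, and we write $\rho_1(G;s)$ to display the operator.

**Proposition 3.1.** *Let $G\ne0$ be any positive trace-class operator. Let $\kappa\ge3$, $\epsilon\le1/10$, $s=48n/\kappa\ge t$ and $y=\rho_1(G;s)$. There is a finite family of laws in $\mathcal P_\kappa$ with the following properties.*

1. *Each has a Gram operator $G'$ equal to $G$ or to a rank-one perturbation of $G$, and $\rho_1(G';8s)\le y$.*
2. *For every estimator based on $n$ observations, there is a law in the family under which its error on $\lambda_1(G')$ is at least $y/2$ with probability greater than $\epsilon$.*

The proof is in Section 5.3. On the same family, Proposition 2.2 achieves the error $16y$ with $\lceil384n/c\rceil$ observations. So (1.2) gives the correct joint dependence on the spectrum, the kurtosis and the confidence level.

Condition (2.2) is also necessary for $\lambda_1$, up to a constant. If $\lambda_1>\lambda_2$ and the sum in (2.2) exceeds $96n/\kappa$, then $y\ge\lambda_1-\lambda_2$. In that case no estimator locates $\lambda_1$ to within half the gap. For one spike over a flat spectrum, this threshold has the order of the transition of Baik, Ben Arous and Péché (2005).

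## 4. The classical empirical estimator

The empirical operator $\bar G=n^{-1}\sum_iX_i\otimes X_i$ does not achieve these bounds, even for $X\sim\mathcal N(0,G)$. In an eigenbasis of $G$,
$$\lambda_1(\bar G)\ge\frac{\|\bar Ge_1\|^2}{\bar G_{11}}=\bar G_{11}+\sum_{i\ge2}\frac{\bar G_{1i}^2}{\bar G_{11}}.$$
Given the first coordinates of the observations, $\bar G_{1i}$ is centred with variance $\lambda_i\bar G_{11}/n$. Hence
$$\mathbb E\,\lambda_1(\bar G)-\lambda_1\ge(\operatorname{Tr}G-\lambda_1)/n.$$

Take $\lambda_1=1$, followed by $d$ eigenvalues equal to $\vartheta\le1/2$. Our error is $O(\sqrt{t/n})$ as soon as $d\vartheta^2\le s/8$. For $\vartheta=1/2$ and $d=\lfloor s/2\rfloor$, both the empirical bias and the bound (1.1) stay bounded away from zero. For $d=n^2$ and $\vartheta=n^{-3/4}$, both tend to infinity.

## 5. Proofs

Section 5.1 deduces Proposition 2.1 from a comparison lemma, which is proved in Section 5.2. Both sections use two technical lemmas, proved independently in Section 5.4.

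### 5.1. Proof of Proposition 2.1

Put $q=\lceil\kappa\rceil$, $m=\lfloor n/(3q)\rfloor$, $N=qm$ and $c_0=12c\le1/4$. Then $1\le t\le s\le c_0m$. Writing $r=r(\mu)$, we have
$$e^{-c_0m}\|L\|_{\rm HS}\le r\le2\|L\|_{\rm HS},\qquad\sum_i\frac{\lambda_i^2}{(\lambda_i-\lambda_j)^2+r^2}+\frac{t\lambda_j^2}{r^2}\le c_0m.\tag{5.1}$$
Let $\Lambda(\lambda)=\min\{1,\lambda^2/(\lambda_j+r)^2\}$. Since $(\lambda-\lambda_j)^2+r^2\le4\max\{\lambda^2,(\lambda_j+r)^2\}$,
$$\operatorname{Tr}\Lambda(L)\le4c_0m.\tag{5.2}$$

Let $(\phi_i)$ be orthonormal eigenfunctions and $k_x=k(x,\cdot)$. The set $\mathcal X_\mu=\{x:k_x\in\mathcal R\}$ has full measure, and we include in $\Omega_\mu$ the condition that it contains all observations. On this set we use the versions $\phi_i(x)=\langle k_x,\phi_i\rangle/\lambda_i$. Primes will denote objects attached to a second law $\mu'$.

**The first subsample.** Split the first $N$ observations into $m$ blocks of size $q$. With the random signs $\varepsilon_l$, form the measures
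$$\sigma_a=q^{-1/2}\sum_{l\in\text{block }a}\varepsilon_l\,\delta_{X_l},\qquad1\le a\le m.$$
For $f\in\mathcal R$ we have $\mathbb E\,\sigma_a(f)^2=\|f\|^2$ and $\mathbb E\,\sigma_a(f)^4\le(3+\kappa/q)\|f\|^4\le4\|f\|^4$. For a real function $g(\lambda)=O(\lambda^2)$, define the $m\times m$ matrix
$$M(g)_{aa'}=\frac1m\sum_ig(\lambda_i)\,\sigma_a(\phi_i)\,\sigma_{a'}(\phi_i).$$
The map $g\mapsto M(g)$ is linear and preserves order. We write $M_I$ for the principal submatrix indexed by $I$.

**Lemma 5.1.** *There is a set $I_\mu$, depending on the first subsample and the signs, such that $\|M_{I_\mu}(\Lambda)\|\le C_1:=2400$. If $c$ is small enough, then with probability at least $1-\epsilon/2$:*

1. *$|I_\mu|\ge0.98\,m$;*
2. *if $\lambda_j\ge r$, every unit $f\in\operatorname{span}(\phi_1,\dots,\phi_j)$ satisfies $|\sigma_a(f)|\ge1/2$ for at least $m/10$ indices $a$.*

*Proof.* Split $\Lambda=\Lambda_0+\Lambda_1$ into non-negative parts, where $\Lambda_0(L)$ has finite rank and $\operatorname{Tr}\Lambda_1(L)\le1$. By (5.2), Lemma 5.3 applies to $B=\Lambda_0(L)$ with $d=m$ and $\tau=2m$. We use the vectors $\xi_a=(\sigma_a(\phi_i))_i$, restricted to the range of $B$. Put
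$$D_a=m^{-1}(\tau+\xi_a^\top Q_a\xi_a)+M(\Lambda_0)_{aa}+mM(\Lambda_1)_{aa},\qquad I_\mu=\{a:D_a\le1200\}.$$
Then $M(\Lambda_0)\preceq\operatorname{diag}(D_a)$ and $\operatorname{Tr}M_{I_\mu}(\Lambda_1)\le1200$, which gives the norm bound.

Given the preceding blocks, $D_a$ has mean at most $12$, so $a\notin I_\mu$ has conditional probability at most $0.01$. By Azuma's inequality, the first assertion fails with probability at most $e^{-c_1m}$, for a numerical $c_1>0$.

The second assertion is the small-ball argument of Koltchinskii and Mendelson (2015). The Paley–Zygmund inequality gives $\mathbb P(|\sigma_a(f)|\ge1/2)\ge9/64$. These events form a class of VC dimension $O(j)$. When $\lambda_j\ge r$, (5.2) gives $j\le16c_0m$. For small $c_0$, the Vapnik–Chervonenkis inequality thus bounds the failure probability by $e^{-c_1m}$, after decreasing $c_1$. Finally $2e^{-c_1m}\le\epsilon/2$ for small $c_0$, since $1\le t\le c_0m$. ∎

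**Windows.** A *window* is a pair $(v,y)$ with $y\in2^{\mathbb Z}$ and $v\in\{y,2y,3y,\dots\}$. It is *admissible* for $\mu$ if $y\ge r$ and $|v-\lambda_j|\le8y$. With $x=(\lambda-v)/y$, put
$$w(\lambda)=\frac{\lambda^2}{v^2(1+x^2)},\qquad\psi_b(\lambda)=\frac{\lambda^2}{v^2}\,x^be^{-x^2},\qquad\omega=\min\{1,\|L\|_{\rm HS}/v\}.$$
We have $w\le\min\{2,\lambda^2/v^2\}$. For an admissible window, $\lambda_j+r\le\min\{10v,3\|L\|_{\rm HS}\}$. Treating the cases $\omega=1$ and $\omega<1$ separately gives
$$w\le100\,\omega^2\Lambda\quad\text{on the spectrum of }L.\tag{5.3}$$

**Lemma 5.2.** *Let $\eta\in(0,1)$ and $b_*\in\mathbb N$. If $c$ is small enough, depending only on $\eta$ and $b_*$, there are events $\Omega^*_\mu$ with $\mathbb P_\mu(\Omega^*_\mu)\ge1-\epsilon/2$ such that the following holds. On $\Omega^*_\mu\cap\Omega^*_{\mu'}$, with $I=I_\mu\cap I_{\mu'}$,*
$$\|M_I(\psi_b)-M'_I(\psi_b)\|\le\eta$$
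*for all integers $0\le b\le b_*$ and all windows admissible for both laws.*

Let $\Omega_\mu$ be the intersection of the events in Lemmas 5.1 and 5.2, with $\eta$ and $b_*$ fixed below. Suppose that the data lie in $\Omega_\mu\cap\Omega_{\mu'}$ and that $\lambda_j-\lambda'_j>8\max\{r,r'\}$. We derive a contradiction using a quadratic partition of unity, as in the IMS localization formula (Simon, 1983).

**Step 1: localization.** Choose $y_0\in2^{\mathbb Z}$ with $4y_0\le\lambda_j-\lambda_j'<8y_0$, and put $y_l=2^ly_0$ for $l\ge0$. Let $v_l$ be the multiple of $y_l$ in $(\lambda_j',\lambda_j'+y_l]$. Every window $(v_l,y_l)$ is admissible for both laws.

Fix a smooth function $\chi$ supported in $[2,8]$ with $\sum_{l\in\mathbb Z}\chi(2^{-l}x)^2=1$ for $x>0$. Put $\chi_l(\lambda)=\chi((\lambda-\lambda_j')/y_l)$. Then $\sum_{l\ge0}\chi_l^2=1$ on $[\lambda_j,\infty)$, each $\chi_l$ vanishes on $(-\infty,\lambda_j']$, and $\chi_l\chi_{l'}=0$ when $|l-l'|\ge2$.

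For $l'\in\{l,l+1\}$, in the coordinate $x$ of the window $(v_l,y_l)$, we have $\chi_l\chi_{l'}=(\lambda^2/v_l^2)\,g(x)$, where
$$g(x)=(1+\beta x)^{-2}\chi(x+\alpha)\,\chi\big(2^{l-l'}(x+\alpha)\big)\quad\text{for some }\alpha,\beta\in[0,1].$$
These functions are supported in $[1,8]$ and form a fixed compact subset of the Schwartz space, in which the span of the Hermite functions is dense. Let $\eta_0=(160000\,C_1)^{-1}$. There are therefore numerical constants $b_*$ and $C_2\ge1$ such that every such $g$ satisfies
$$\Big|g(x)-\sum_{b\le b_*}g_b\,x^be^{-x^2}\Big|\le\frac{\eta_0}{1+x^2}\qquad\text{for some coefficients with }\sum_b|g_b|\le C_2.$$
Take $\eta=(800\,C_2)^{-1}$. By (5.3) and Lemmas 5.1 and 5.2,
$$\|M_I(\chi_l\chi_{l'})-M'_I(\chi_l\chi_{l'})\|\le C_2\eta+200\,C_1\eta_0=1/400.\tag{5.4}$$

**Step 2: counting dimensions.** For $u\in\mathbb R^I$ put $\sigma^u=m^{-1/2}\sum_au_a\sigma_a$. We have $|I|\ge0.96\,m$ and $\lambda_j\ge r$. Lemma 5.1 thus gives $m^{-1}\sum_{a\in I}\sigma_a(f)^2\ge0.015\|f\|^2$ on $\operatorname{span}(\phi_1,\dots,\phi_j)$. By duality, the map $u\mapsto(\sigma^u(\phi_i))_{1\le i\le j}$ has a linear right inverse of squared norm at most $67$.

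For $f\in\mathbb R^j$, let $u_l$ be the image of $(\chi_l(\lambda_i)f_i)_{1\le i\le j}$ under this inverse. Only finitely many $u_l$ are non-zero, and $\sum_l\|u_l\|^2\le67\|f\|^2$. Define two sequences, both linear in $f$, by
$$h_i=\sum_l\chi_l(\lambda_i)\,\sigma^{u_l}(\phi_i),\qquad h'_i=\sum_l\chi_l(\lambda'_i)\,\sigma^{u_l}(\phi'_i).$$
We have $h_i=f_i$ for $1\le i\le j$, so $\|h\|\ge\|f\|$. By (5.4),
$$\big|\|h\|^2-\|h'\|^2\big|=\Big|\sum_{|l-l'|\le1}u_l^\top(M_I-M'_I)(\chi_l\chi_{l'})\,u_{l'}\Big|\le\frac{3\cdot67}{400}\|f\|^2.$$
Hence $f\mapsto h'$ is injective on $\mathbb R^j$. But $h'$ is supported on the indices with $\lambda_i'>\lambda_j'$, and there are at most $j-1$ of them. This contradiction proves the proposition. ∎

### 5.2. Proof of Lemma 5.2

Here $C$ denotes constants depending only on $\eta$ and $b_*$. We choose a small $\gamma>0$ in terms of these constants, and then $c_0$ small in terms of $\gamma$.

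Fix a window admissible for $\mu$ and $\psi=\psi_b$. Put
$$p=\lfloor\gamma my^2/v^2\rfloor,\qquad\ell_*=\lfloor\gamma m\rfloor\ge p.$$
Since $v\le9\max\{\lambda_j,y\}$, (5.1) gives, for small $c_0$,
$$p\ge\frac\gamma{162}\min\Big\{m,\ \frac{t\,y^2}{c_0r^2}\Big\}\ge1.\tag{5.5}$$
Admissibility implies $(\lambda-\lambda_j)^2+r^2\le129((\lambda-v)^2+y^2)$, so $\operatorname{Tr}w(L)\le129c_0my^2/v^2\le p$. We also have $\operatorname{Tr}w(L)\le\|L\|_{\rm HS}^2/v^2$ and $m\ge1/c_0$. For small $c_0$, therefore,
$$\operatorname{Tr}w(L)\le\omega^2p,\qquad\max\{m,\ v/y,\ \|L\|_{\rm HS}/y\}\le e^{\ell_*}.\tag{5.6}$$

**Step 1: sums over distinct indices.** Let $Y_1,\dots,Y_{2N}$ be the next $2N$ observations. Let $\mathcal A$ be the commutative complex algebra generated by $\theta_1,\dots,\theta_{2N}$, with the relations $\theta_i^2=0$. For $F=\sum_VF_V\prod_{i\in V}\theta_i$ and a uniform random subset $S$ of $\{1,\dots,2N\}$, put
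$$F[S]=\sum_{V\subset S}F_V,\qquad\langle F\rangle=\mathbb E_SF[S],\qquad\|F\|_*^2=\mathbb E_S|F[S]|^2.$$
Checking on monomials gives
$$\langle FF'\rangle=\mathbb E_SF[S]F'[S^c],\qquad\langle\theta_iFF'\rangle=\tfrac12\mathbb E_SF[S\setminus i]\,F'[S^c\setminus i].$$
Since $(\theta_iF)[S]=\mathbf 1_{i\in S}F[S\setminus i]$, it follows that
$$|\langle FF'\rangle|\le\|F\|_*\|F'\|_*,\qquad|\langle\theta_iFF'\rangle|\le\|\theta_iF\|_*\|\theta_iF'\|_*.\tag{5.7}$$

Introduce the $\mathcal A$-valued measures $\nu=N^{-1}\sum_i\theta_i\delta_{Y_i}$ and $\Delta=\nu-\mu$. For $h\in L^2(\mu^\ell)$ put $J(h)=\int h\,d\Delta^{\otimes\ell}$, so that $J(h\otimes h')=J(h)J(h')$.

We compare $J(h)$ with a Gaussian chaos. Given a real orthonormal basis $(e_i)$ of $L^2(\mu)$ and independent standard complex Gaussian variables $Z_i$, let
$$W(h)=\sum_{i_1,\dots,i_\ell}\langle h,e_{i_1}\otimes\dots\otimes e_{i_\ell}\rangle\,Z_{i_1}\cdots Z_{i_\ell}.$$
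Then $W(h\otimes h')=W(h)W(h')$ and $\mathbb E|W(h)|^2=\ell!\,\|\tilde h\|^2$, where $\tilde h$ is the symmetrization of $h$. For a kernel $h$, or a measurable family $(h_x)$ of kernels of order $\ell$, we claim that
$$\mathbb E\|J(h)\|_*^2\le\frac2{N^\ell}\,\mathbb E|W(h)|^2,\qquad\mathbb E\,\frac1N\sum_i\|\theta_iJ(h_{Y_i})\|_*^2\le\frac2{N^\ell}\int\mathbb E|W(h_x)|^2\,d\mu(x).\tag{5.8}$$

Indeed, the density of the law of $|S|$ with respect to the Poisson law of mean $N$ equals, at $i$,
$$\mathbb P(\mathrm{Poi}(N)=2N-i)\big/\,\mathbb P(\mathrm{Poi}(2N)=2N).$$
This is at most $2$ by Stirling's formula. At the cost of a factor $2$, we may thus replace $(Y_i)_{i\in S}$ by a Poisson process $\Pi$ of intensity $N\mu$. Then $N^\ell J(h)[S]$ is the compensated multiple integral of $h$, whose second moment is $\ell!N^\ell\|\tilde h\|^2$. The second bound also uses the Mecke formula
$$\mathbb E\sum_{x\in\Pi}f(x,\Pi-\delta_x)=N\int\mathbb Ef(x,\Pi)\,d\mu(x),\qquad f\ge0.$$
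Both facts are in Last and Penrose (2017, Chapters 4 and 12).

**Step 2: an identity between two expansions.** For non-real $z$ and $x,x'\in\mathcal X_\mu$, define the symmetric kernel
$$B_z(x,x')=z^{-1}k(x,x')+z^{-1}\int k_x\,(z-L)^{-1}k_{x'}\,d\mu.$$
It represents the operator $L(z-L)^{-1}$. For all $x,x'\in\mathcal X_\mu$ it satisfies
$$zB_z(x,x')=k(x,x')+\int k(x,x'')B_z(x'',x')\,d\mu(x'').\tag{5.9}$$

Kernels act on measures by integration, and measures are multiplied by functions. For $u\in\mathbb C^m$, let $\sigma=\sigma^u=m^{-1/2}\sum_au_a\sigma_a$ and put
$$\alpha_0=\sigma,\qquad\alpha_{\ell+1}=(B_z\alpha_\ell)\,\Delta,\qquad T=\sum_{\ell=0}^{\ell_*-1}B_z\alpha_\ell,\qquad U=z^{-1}k\alpha_{\ell_*}.$$
Each coefficient of $\alpha_\ell$ is the sum of a finitely supported measure and a measure with density in $L^2(\mu)$. So $T$ and $U$ are defined everywhere on $\mathcal X_\mu$. From (5.9) and $T\Delta=\sum_{\ell=1}^{\ell_*}\alpha_\ell$ we obtain
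$$T+U=z^{-1}k(\sigma+T\nu).$$
The same equation holds for $\mu'$, with the same $k$, $\sigma$ and $\nu$. By the symmetry of $k$, we have $(\sigma+T'\nu)(T+U)=(\sigma+T\nu)(T'+U')$. After cancellation,
$$\sigma(T)-\sigma(T')=(\sigma+T\nu)(U')-(\sigma+T'\nu)(U).\tag{5.10}$$

For $\ell\ge1$, consider the contour
$$\Gamma_\ell=\big\{v+y\big(\zeta\pm\mathrm i(\sqrt\ell+|\zeta|/2)\big):\zeta\in\mathbb R\big\},$$
oriented positively around the real line, and the measure $d\pi=|\psi(z)/z|\,|dz|$. For $z=v+yx\in\Gamma_\ell$, we have $\operatorname{Re}(x^2)\ge\zeta^2/2-2\ell$ and $|z|\le v(1+|x|)$. Hence
$$\pi(\Gamma_\ell)\le C^\ell\,y/v.\tag{5.11}$$
Define
$$E_\ell=\frac1{2\pi\mathrm i}\int_\Gamma\frac{\psi(z)}z\,\sigma(B_z\alpha_\ell)\,dz\ \in\mathcal A.$$
The coefficients of $\sigma(B_z\alpha_\ell)$ are holomorphic and bounded on $|\operatorname{Im}z|\ge y$. So $\Gamma$ may be any of the above contours. Since $\psi(z)/z^2$ is entire, Cauchy's formula gives $E_0=u^\top M(\psi)u$. Integrating (5.10), we get
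$$H:=u^\top\big(M(\psi)-M'(\psi)\big)u=\sum_{\ell=1}^{\ell_*-1}(E'_\ell-E_\ell)+R,\tag{5.12}$$
where $R$ is the integral of the right-hand side of (5.10) against $\psi(z)\,dz/(2\pi\mathrm iz)$ on $\Gamma_{\ell_*}$.

**Step 3: moment bounds.** Let $1\le\ell\le\ell_*$ and $z\in\Gamma_\ell\cup\Gamma_{\ell_*}$. For real $\lambda=v+yx$, we have $|z-\lambda|^2\ge y^2(\ell+x^2)/5$ and $\lambda^2\le(v^2/\ell+y^2)(\ell+x^2)$. With $A=u^*M(w)u$, this gives
$$\|B_z\sigma\|^2\le5(v/y)^2A,\qquad\|B_z\|_{\rm HS}^2\le5\gamma m,\qquad\|B_z\|^2\le5\Big(1+\frac{v^2}{\ell y^2}\Big).\tag{5.13}$$

Put $K_\ell=2\lceil p/\ell\rceil$ and $d=\ell K_\ell\le2(p+\ell)$. Then $d\|B_z\|^2\le40\gamma m$ and $d\le4\ell\gamma my^2/v^2$. We apply Lemma 5.4, conditionally on $\sigma$, to the path
$$h(x_1,\dots,x_\ell)=f(x_1)B_z(x_1,x_2)\cdots B_z(x_{\ell-1},x_\ell)\,(B_z\sigma)(x_\ell).$$
Since $N\ge\kappa m$, we obtain
$$N^{-\ell/2}\|W(h)\|_{2K_\ell}\le(C\sqrt\gamma)^\ell\,\|f\|\sqrt A.\tag{5.14}$$
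Each quantity in the table equals $J(h)$ for such a path, of length $\ell$ in the first two rows and $\ell_*$ in the last two.

| Quantity | $f$ | Size of $f$ |
|---|---|---|
| $\sigma(B_z\alpha_\ell)$ | $B_z\sigma$ | $\lVert f\rVert\le(v/y)\sqrt{5A}$ |
| $(B_z\alpha_\ell)(x)$ | $B_z(x,\cdot)$ | $\int\lVert f\rVert^2d\mu(x)\le5\gamma m$ |
| $\sigma(U)$ | $(1-L/z)B_z\sigma$ | $\lVert f\rVert\le(1+\lVert L\rVert/y)(v/y)\sqrt{5A}$ |
| $U(x)$ | $k_x/z$ | $\int\lVert f\rVert^2d\mu(x)\le\lVert L\rVert_{\rm HS}^2/y^2$ |

In particular, by (5.11) and Minkowski's inequality on $\Gamma_\ell$, we have $E_\ell=J(h_\ell)$ with
$$N^{-\ell/2}\|W(h_\ell)\|_{2K_\ell}\le(C\sqrt\gamma)^\ell A.\tag{5.15}$$

Now let $\sqrt p\,u$ be a standard complex Gaussian vector on the coordinates $I_\mu$, and zero elsewhere. We write $\mathbb E_u$ for integration over $u$ only. We claim that, with respect to both $u$ and the data,
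$$\|A\|_{2p}\le C\omega^2.\tag{5.16}$$
By (5.3), $\|M_{I_\mu}(w)\|\le C\omega^2$. Given the data, $pA$ is a weighted sum of independent exponential variables. Its $L^{2p}$ norm is thus at most $C(\operatorname{Tr}M_{I_\mu}(w)+p\omega^2)$. Moreover,
$$\operatorname{Tr}M_{I_\mu}(w)\le\sum_{a\le m}\min\{M(w)_{aa},C\omega^2\}.$$
This is a sum of independent bounded non-negative variables, with total mean at most $\omega^2p$ by (5.6). Bernstein's inequality bounds its $L^{2p}$ norm by $C\omega^2p$. This proves (5.16).

Consider sequences $\boldsymbol\ell=(\ell_1,\dots,\ell_i)$ of integers in $[1,\ell_*)$, and write $|\boldsymbol\ell|$ for their sum. Call such a sequence *allowed* if it is empty or if $\ell_1+\dots+\ell_{i-1}<p$. An allowed sequence has at most $p$ entries. Put $F_{\boldsymbol\ell}=\prod_l(E_{\ell_l}/\eta)$. When $|\boldsymbol\ell|<p$, put also
$$P_{\boldsymbol\ell}=\int_{\Gamma_{\ell_*}}\Big(\|F_{\boldsymbol\ell}\,\sigma(U)\|_*^2+\frac1N\sum_i\|\theta_iF_{\boldsymbol\ell}\,U(Y_i)\|_*^2\Big)d\pi,\qquad Q_{\boldsymbol\ell}=\int_{\Gamma_{\ell_*}}\frac1N\sum_i\|\theta_iF_{\boldsymbol\ell}\,T(Y_i)\|_*^2\,d\pi.$$

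We split $T$ into its terms by the triangle inequality and apply (5.8). In each resulting product, all factors but the last have total length less than $p$. Their values of $1/K_\ell$ sum to at most $1/2$, and the last factor contributes at most $1/2$. Hölder's inequality for the variables $W$ therefore allows us to multiply the bounds (5.14) and (5.15). The term $B_z\sigma$ of $T$ is bounded directly by (5.13).

The factors $m$, $v/y$, $\|L\|_{\rm HS}/y$ and $\pi(\Gamma_{\ell_*})$ are all at most $C^{\ell_*}$, by (5.6) and (5.11). In the squared bounds $A$ appears with a power between $1$ and $2p$, so (5.16) applies. With $\delta=C\sqrt\gamma$ we conclude that
$$\mathbb E\|F_{\boldsymbol\ell}\|_*^2\le\omega^2\delta^{2|\boldsymbol\ell|}\ \ (\boldsymbol\ell\ne\emptyset),\qquad\mathbb EP_{\boldsymbol\ell}\le\omega^2\delta^{2|\boldsymbol\ell|+2\ell_*},\qquad\mathbb EQ_{\boldsymbol\ell}\le\omega^2\delta^{2|\boldsymbol\ell|}C^{\ell_*}.$$

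**Step 4: the event.** Let $\Omega^*_\mu$ be the event that all observations lie in $\mathcal X_\mu$ and that
$$\mathbb E_u\|F_{\boldsymbol\ell}\|_*^2\le e^p(2\delta)^{2|\boldsymbol\ell|},\quad\mathbb E_uP_{\boldsymbol\ell}\le e^p(2\delta)^{2|\boldsymbol\ell|}\delta^{2\ell_*},\quad\mathbb E_uQ_{\boldsymbol\ell}\le e^p(2\delta)^{2|\boldsymbol\ell|}C^{\ell_*}\tag{5.17}$$
for all admissible windows, all $b\le b_*$, and all allowed sequences for which these quantities are defined. The first inequality is trivial for the empty sequence.

At most $2^d$ sequences have sum $d$. By Markov's inequality, (5.17) fails for a given window and a given $b$ with probability at most $6\omega^2e^{-p}$. Each $y$ belongs to at most $17$ admissible windows. By (5.1), the sum of $\min\{1,\|L\|_{\rm HS}^2/y^2\}$ over dyadic $y\ge r$ is $O(m)$. Using (5.5), the total failure probability is at most
$$C\sum_{l\ge0}\exp\Big(-\frac{\gamma t\,4^l}{162\,c_0}\Big)+Cm\,e^{-\gamma m/162}.$$
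This is at most $\epsilon/2$ for small $c_0$, because $1\le t\le c_0m$.

**Step 5: comparison.** Fix data in $\Omega^*_\mu\cap\Omega^*_{\mu'}$ and a window admissible for both laws. The integers $p$ and $\ell_*$ are the same for both. Now let $\sqrt p\,u$ be a standard complex Gaussian vector on $I=I_\mu\cap I_{\mu'}$.

The bounds (5.17) remain true for both laws. Indeed, they concern averages of squared moduli of holomorphic polynomials in $u$. Setting a coordinate to zero amounts to averaging the polynomial over that coordinate, so Jensen's inequality applies.

Suppose that $|H|\ge\eta$, and divide (5.12) by the scalar $H$:
$$1=\sum_{\ell=1}^{\ell_*-1}\frac{E'_\ell}H-\sum_{\ell=1}^{\ell_*-1}\frac{E_\ell}H+\frac RH.$$
Give $E_\ell$ and $E'_\ell$ the length $\ell$. Whenever a term has total length less than $p$ and does not contain $R$, multiply it by this identity. The procedure stops after at most $p$ rounds. It writes $1$ as a sum of terms of two kinds, with scalar coefficients of modulus at most one:

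- terms $F_{\boldsymbol\ell}F'_{\boldsymbol\ell'}$, where both sequences are allowed and $d=|\boldsymbol\ell|+|\boldsymbol\ell'|\ge p$;
- terms $F_{\boldsymbol\ell}F'_{\boldsymbol\ell'}R/\eta$, where $d=|\boldsymbol\ell|+|\boldsymbol\ell'|<p$.

The terms with a given $d$ correspond to compositions of $d$ with parts of two colours. There are at most $3^d$ of them.

Apply $\langle\cdot\rangle$ to this identity. By (5.7) and (5.17), a term of the first kind satisfies $\mathbb E_u|\langle F_{\boldsymbol\ell}F'_{\boldsymbol\ell'}\rangle|\le e^p(2\delta)^d$. For the second kind, (5.7) and the Cauchy–Schwarz inequality give
$$|\langle F_{\boldsymbol\ell}F'_{\boldsymbol\ell'}R\rangle|\le\sqrt{P_{\boldsymbol\ell}\big(\pi(\Gamma_{\ell_*})\|F'_{\boldsymbol\ell'}\|_*^2+Q'_{\boldsymbol\ell'}\big)}+\sqrt{P'_{\boldsymbol\ell'}\big(\pi(\Gamma_{\ell_*})\|F_{\boldsymbol\ell}\|_*^2+Q_{\boldsymbol\ell}\big)}.$$
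The expectation of this in $u$ is at most $e^p(2\delta)^d(C\delta)^{\ell_*}$. Since $\ell_*\ge p\ge1$, a small enough $\gamma$ ensures that
$$\mathbb P_u(|H|\ge\eta)\le e^p\sum_{d\ge p}(6\delta)^d+\eta^{-1}e^p(C\delta)^{\ell_*}\sum_{d\ge0}(6\delta)^d<\tfrac12e^{-p}.\tag{5.18}$$

On the other hand, $H$ has the law of $p^{-1}\sum_ad_aZ_a^2$, where the $d_a$ are the eigenvalues of the real symmetric matrix $M_I(\psi)-M'_I(\psi)$. The variable $Z_a^2$ is symmetric, and $\mathbb P(|Z_a|^2\ge p)=e^{-p}$. If some $|d_a|\ge\eta$, then $\mathbb P_u(|H|\ge\eta)\ge\frac12e^{-p}$, contradicting (5.18). ∎

### 5.3. Proof of Proposition 3.1

We use the second moment method familiar from spiked models; see Onatski, Moreira and Hallin (2013) for the detection problem with a flat spectrum. Let $(e_i)$ be eigenvectors of $G$. By continuity,
$$\Sigma+t\lambda_1^2/y^2=s,\qquad\text{where }\Sigma=\sum_i\frac{\lambda_i^2}{(\lambda_1-\lambda_i)^2+y^2}.$$
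Put $n'=\lfloor6n/\kappa\rfloor\le s/8$. We first build alternatives to $\mathcal N(0,G)$, with kurtosis at most $3$ and top eigenvalue $\lambda_1+y$, that are hard to detect from $n'$ observations. We call one minus the total variation distance the *affinity*.

**Case 1: $t\lambda_1^2/y^2\ge s/2$.** Take $\mathcal N(0,G+y\,e_1\otimes e_1)$. The Kullback divergence for $n'$ observations is at most $n'y^2/(4\lambda_1^2)\le t/16$. By the Bretagnolle–Huber inequality, the affinity is at least $\frac12e^{-t/16}$.

**Case 2: $\Sigma>s/2$.** Put $\beta_i=\lambda_i/(\lambda_1+y-\lambda_i)$. Since $\sum_i\beta_i^2\ge\Sigma/2$, there is a finite $d$ with $S=\sum_{i\le d}\beta_i^2\ge s/4$. For each choice of signs, let $u_i=\pm\sqrt{\beta_i/S}$ and $v=\sum_{i\le d}\sqrt{\lambda_i}\,u_ie_i$. Consider the law of $Z+\varepsilon v$, where $Z\sim\mathcal N(0,G)$ and $\varepsilon$ is an independent sign.

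Its kurtosis is at most $3$ and its Gram operator is $G+v\otimes v$. The top eigenvalue is $\lambda_1+y$, because $\sum_iv_i^2/(\lambda_1+y-\lambda_i)=1$. For the uniform mixture over $u$, the likelihood ratio of $n'$ observations has second moment
$$\mathbb E_{u,u'}\cosh^{n'}\langle u,u'\rangle\le\mathbb E_{u,u'}\,e^{n'\langle u,u'\rangle^2/2}\le(1-n'/S)^{-1/2}\le\sqrt2.$$
Here we used that $\langle u,u'\rangle$ is a Rademacher sum of variance $1/S$. The affinity is thus at least $2/3$.

In both cases, multiply each observation by $\sqrt{\kappa/3}$ and by an independent Bernoulli variable of mean $3/\kappa$. This preserves the Gram operators and gives laws in $\mathcal P_\kappa$. With probability at least $1/2$, at most $n'$ of the $n$ Bernoulli variables are non-zero. So the affinity for $n$ observations is at least $\frac14e^{-t/16}$. Under one of the laws, the error is therefore at least $y/2$ with probability at least $\frac18e^{-t/16}$. This exceeds $\epsilon$ when $\epsilon\le1/10$.

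It remains to check the first assertion. For an alternative $G'$, interlacing gives $\lambda'_{i+1}\le\lambda_i$. The function $x\mapsto x^2/((\lambda_1'-x)^2+y^2)$ increases on $[0,\lambda'_1]$. Hence the expression defining $\rho_1(G';\cdot)$, evaluated at $y$, is at most
$$\Sigma+2t(\lambda_1+y)^2/y^2\le4s+4t\le8s.\qquad∎$$

### 5.4. Two technical results

The first lemma dominates an off-diagonal kernel matrix by a diagonal one. The trace of $B$ does not appear in it, and this is why the trace is absent from our bounds.

**Lemma 5.3.** *Let $B$ be a real symmetric matrix, $d\ge1$, and $\tau>0$ with $\tau\ge d\|B\|+\sqrt d\,\|B\|_{\rm HS}$. For any vectors $\xi_1,\dots,\xi_d$ there are positive semi-definite matrices $Q_i$, depending measurably on $\xi_1,\dots,\xi_{i-1}$ only, such that $\operatorname{Tr}Q_i\le4\tau$ and*
$$\sum_{i\ne l}u_iu_l\,\xi_i^\top B\xi_l\le\sum_iu_i^2\,(\tau+\xi_i^\top Q_i\xi_i),\qquad u\in\mathbb R^d.$$

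*Proof.* Put $\beta_i=(d+1-i)/(2\tau)$, so that $\beta_i\|B\|\le1/2$. We construct matrices $B_i\succeq B$ such that $\beta_iB_i\prec I$ and
$$\operatorname{Tr}(A_i-B)\le\tau,\qquad\text{where }A_i=B_i(I-\beta_iB_i)^{-1}.$$
Start with $B_1=B$, for which $\operatorname{Tr}(A_1-B)\le2\beta_1\|B\|_{\rm HS}^2\le\tau$.

Given $B_i$, let $A=B_i(I-\beta_{i+1}B_i)^{-1}$. The eigenvalues of $B_i$ lie in $[-\|B\|,1/\beta_i)$. Comparing the corresponding scalar functions gives
$$A\succeq B_i,\qquad A_i-A\succeq A^2/(3\tau).$$
With the convention $0/0=0$, define
$$Q_i=A-B+3\tau\frac{A^2}{\operatorname{Tr}A^2},\qquad S_i=\tau+\xi_i^\top(Q_i+B-B_i)\xi_i,\qquad B_{i+1}=B_i+\frac{B_i\xi_i\xi_i^\top B_i}{S_i}.$$
We have $S_i>\xi_i^\top(A-B_i)\xi_i$. The Sherman–Morrison formula then gives $\beta_{i+1}B_{i+1}\prec I$ and
$$A_{i+1}=A+\frac{A\xi_i\xi_i^\top A}{\tau+3\tau\|A\xi_i\|^2/\operatorname{Tr}A^2}.$$
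Thus $\operatorname{Tr}A_{i+1}\le\operatorname{Tr}A+\operatorname{Tr}(A^2)/(3\tau)\le\operatorname{Tr}A_i$, which completes the induction. Moreover $Q_i\succeq0$ and $\operatorname{Tr}Q_i\le4\tau$.

Put $z_i=\sum_{l\ge i}u_l\xi_l$ and
$$V_i=\sum_{l,l'\ge i,\ l\ne l'}u_lu_{l'}\,\xi_l^\top B\xi_{l'}+z_i^\top(B_i-B)z_i.$$
With $x=\xi_i^\top B_iz_{i+1}$,
$$V_i-V_{i+1}=u_i^2\,\xi_i^\top(B_i-B)\xi_i+2u_ix-x^2/S_i\le u_i^2(\tau+\xi_i^\top Q_i\xi_i).$$
Summing over $i$ proves the lemma, since $V_{d+1}=0$ and $V_1$ is the left-hand side. ∎

The second lemma bounds the chaos $W$ of Section 5.2 along a path. We extract a coefficient as in the bound of a permanent by an operator norm (see Gurvits, 2005), after rescaling by Lemma 5.3.

**Lemma 5.4.** *Assume (2.1). Let $f,g$ belong to the complexification of $\mathcal R$, and let $B=\sum_ib_i\,\phi_i\otimes\phi_i$ with complex square-summable $b_i$. Put*
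$$h(x_1,\dots,x_\ell)=f(x_1)B(x_1,x_2)\cdots B(x_{\ell-1},x_\ell)\,g(x_\ell).$$
*For every integer $K\ge1$, with $d=K\ell$ and a numerical constant $C$,*
$$\|W(h)\|_{2K}\le(C\kappa)^{\ell/2}\sqrt d\,\big(\|B\|_{\rm HS}+\sqrt d\,\|B\|\big)^{\ell-1}\|f\|\,\|g\|.$$

*Proof.* Let $\xi=(\phi_i(X))_i$. For a positive semi-definite $Q$, diagonalization and (2.1) give
$$\|\xi^\top Q\xi\|_2\le\sqrt\kappa\,\operatorname{Tr}Q.\tag{5.19}$$
Applying (2.1) in one variable and (5.19) in the other, we get $\|B\|_{L^4(\mu^2)}\le\sqrt\kappa\,\|B\|_{\rm HS}$. Alternate factors of $h$ are independent, so the Cauchy–Schwarz inequality bounds $\|h\|_2$ by the product of the $L^4$ norms of its factors. By approximation, we may therefore assume that only finitely many $\phi_i$ are involved.

By homogeneity, assume that $\|f\|=\|g\|=1$ and $d\|B\|+\sqrt d\,\|B\|_{\rm HS}=1$. If $\ell=1$, take $B=0$ instead. We must show that $\|W(h)\|_{2K}\le(C\kappa)^{\ell/2}d^{1-\ell/2}$.

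Let $X_1,\dots,X_d$ be independent with law $\mu$. Let $\mathbf B$ be the matrix $(B(X_i,X_l)\mathbf 1_{i\ne l})$, and let $\mathbf f,\mathbf g$ be the vectors of values of $f,g$. Apply Lemma 5.3 with $\tau=1$ to the four matrices $\pm\operatorname{Re}B$ and $\pm\operatorname{Im}B$. Let $D_i$ be the sum of the four resulting weights and of $|f(X_i)|^2+|g(X_i)|^2$. With $D=\operatorname{diag}(D_i)$,
$$\|D^{-1/2}\mathbf BD^{-1/2}\|\le2,\qquad\|D^{-1/2}\mathbf f\|^2\le d,\qquad\|D^{-1/2}\mathbf g\|^2\le d.$$
By (5.19), $\mathbb E[D_i^2\mid X_1,\dots,X_{i-1}]\le22^2\kappa$. Hence $\mathbb E\prod_iD_i^2\le(22^2\kappa)^d$.

Let $\Xi$ be the sum of $h^{\otimes K}$ over all $d!$ orderings of $X_1,\dots,X_d$. It is the coefficient of $\zeta_1\cdots\zeta_d$ in the polynomial
$$\big(\mathbf f^\top\mathbf Z(\mathbf B\mathbf Z)^{\ell-1}\mathbf g\big)^K,\qquad\mathbf Z=\operatorname{diag}(\zeta_i).$$
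On the torus $|\zeta_i|=1/D_i$ this polynomial has modulus at most $(2^\ell d)^K$. Cauchy's estimate gives $|\Xi|\le2^dd^K\prod_iD_i$. Therefore
$$\mathbb E|W(h)|^{2K}=\mathbb E|W(h^{\otimes K})|^2=\frac{\mathbb E|\Xi|^2}{d!}\le(C\kappa)^d\,d^{2K-d}.$$
Taking the $2K$-th root completes the proof. ∎
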